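# The Price of Undoing an Action: Limits on Counterfactual Explanations for PageRank Recommenders

Claude

*Autonomous unpublished manuscript*

## Abstract

PRINCE (Ghazimatin et al., WSDM 2020) finds, in polynomial time, the fewest actions of a user whose deletion changes a Personalized PageRank recommendation. It deletes the edge from the user to an item, but keeps the edge back. We study how much of its guarantee survives when both are deleted.

Fix any rational teleportation probability $\alpha\in(0,1)$. Finding a minimum explanation becomes NP-hard, even on unweighted user–item graphs. On weighted undirected graphs we give a $1/\alpha$-approximation, improving to $1/(\alpha(2-\alpha))$ on bipartite graphs. Both constants are optimal if 3SAT with $m$ clauses has no $2^{O(m^{0.9})}$-time algorithm, and also if the Small-Set Expansion Hypothesis holds. On weighted $n$-node graphs that also have one-way "follows" edges, approximation within $2^{\log^{1-\varepsilon}n}$ is NP-hard for every $\varepsilon>0$.

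## 1 Introduction

**Motivation.** A counterfactual explanation tells a user that, without certain ratings or purchases, she would have been recommended something else. Such a statement should be short. It should also hold up if she actually withdraws those actions.

**Limitations of the state of the art.** For recommenders based on Personalized PageRank (PPR), PRINCE [10] computes an explanation of minimum size. Its proof uses the fact that deletions affect only edges *leaving* the user. Each action then has a fixed contribution, and sorting the contributions solves the problem.

In the graphs of [10], however, every edge except "follows" is bidirectional. Had a rating never been given, the edge from the item back to the user would be missing too. Walks that used to return along that edge now continue to other items, so the actions interact. PRINCE is correct for its own definition of deletion. To our knowledge, no approximation guarantee or hardness result was known for deleting both directions, which we call *withdrawal*.

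**Approach.** In an undirected graph, we measure the effect of a withdrawn action by the probability that a walk from its item teleports before reaching the user. This probability depends on the other withdrawals, but always lies between $\alpha$ and $1$. A linear program that pays this probability instead of a unit cost therefore loses a factor of at most $1/\alpha$. For the lower bound, we build graphs in which it is hard to tell which end of this range can be reached.

**Contributions.** For every fixed rational $\alpha\in(0,1)$ we prove the following about minimum explanations under withdrawal.

| Graphs | Ratio achieved | Lower bound | Assumption |
|---|---|---|---|
| Unweighted, undirected, bipartite | $\frac1{\alpha(2-\alpha)}$ | no exact algorithm | P ≠ NP |
| Weighted, undirected, bipartite | $\frac1{\alpha(2-\alpha)}$ | $\frac1{\alpha(2-\alpha)}-\varepsilon$ | H1 or H2 |
| Weighted, undirected | $\frac1\alpha$ | $\frac1\alpha-\varepsilon$ | H1 or H2 |
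| Weighted, with follows edges | none | $2^{\log^{1-\varepsilon}n}$ | P ≠ NP |

Either one of the following hypotheses suffices for the two middle rows.

- **H1.** 3SAT with $m$ clauses cannot be decided in time $2^{O(m^{0.9})}$.
- **H2.** The Small-Set Expansion Hypothesis [14] holds, and P ≠ NP.

H1 follows from the Almost-ETH of [12]. It is compatible with the $2^{n^{1-o(1)}}$-time algorithm for 3SAT reported there.

We also give a weighted example in which PRINCE reports one action, while a constant fraction of all actions must be withdrawn.

## 2 Computational Model

**Graphs and recommendations.** A graph has user nodes, item nodes, no loops, and nonnegative rational weights $w(v,j)$ written in binary. It is *undirected* if $w$ is symmetric. Put $c=1-\alpha$. The PPR vector of user $u$ solves $\pi=\alpha\mathbf 1_u+c\,\pi W$, where $W$ is $w$ with its rows normalized.

We identify the *actions* of $u$ with its set $A$ of out-neighbors. The *candidates* are the items outside $A$, and the recommendation $r$ is the candidate of highest PPR. As in [10], the candidates stay fixed when actions are deleted.

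The RecWalk model of [10] with identity similarity matrices uses $\beta W+(1-\beta)I$ in place of $W$. This is PPR with teleportation probability $\alpha/(\alpha+\beta c)$, so our results apply to it with that value.

**Withdrawal.** Withdrawing $S\subseteq A$ sets $w(u,i)=w(i,u)=0$ for all $i\in S$ and renormalizes the rows. The set $S$ is an *explanation* if some candidate then has strictly higher PPR than $r$. If $S=A$, all candidates have PPR zero.

**Formal problem statement.** Given the graph, $u$ and $r$, find an explanation of minimum size, denoted OPT.

**Scores.** Let $x_v=1$ if $v$ is a kept action and $x_v=0$ otherwise. Let $d_v^S$ be the out-weight of $v$ after withdrawal. We assume that each node $v\ne u$ has an out-neighbor other than $u$.

**Lemma 1.** *The system*
$$d_v^S\,p_v=x_v\,w(u,v)+c\sum_{j\ne u}w(j,v)\,p_j\qquad(v\ne u)\tag{1}$$
*has a unique solution $p=p^S$, which is nonnegative. The PPR of each candidate $v$ is proportional to its* score *$d_vp_v$.*

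*Proof.* In the unknowns $d_v^Sp_v$, the matrix of (1) is $I-cM^{\mathsf T}$ with $M$ substochastic, so it has a nonnegative inverse. If $S=A$, then $p=0$. Otherwise the PPR equation at $v\neq u$ reads
$$\pi_v=\frac{c\pi_u}{d_u^S}\,x_vw(u,v)+c\sum_{j\ne u}w(j,v)\frac{\pi_j}{d_j^S}.$$
Hence $\pi_v=(c\pi_u/d_u^S)\,d_v^Sp_v$. The out-weight $d_v$ of a candidate does not depend on $S$. ∎

For undirected graphs, our assumption excludes only isolated nodes and nodes adjacent to $u$ alone. These occur in no other node's equation and can be discarded.

For an undirected graph, put $z_v=1-p_v$ and $e_v=\sum_{j\ne u}w(v,j)>0$. Then (1) becomes
$$\bigl(e_v+x_vw(u,v)\bigr)z_v=\sum_{j\ne u}w(v,j)(\alpha+cz_j).\tag{2}$$
This writes $z$ as a positive vector plus a nonnegative contraction applied to $z$. Together with $p\ge0$, it gives $0<z_v\le1$. Define
$$\mu=\alpha\ \text{ for general undirected graphs},\qquad \mu=1-c^2=\alpha(2-\alpha)\ \text{ for bipartite ones}.$$
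If $x_v=0$, then (2) gives $z_v\ge\alpha$. In a bipartite graph no two actions are adjacent, so a withdrawn action has $z_i\ge\alpha+c\alpha=1-c^2$. In both cases,
$$\mu\le z_i^S\le1\qquad(i\in S).\tag{3}$$

## 3 The Algorithm

Let the graph be undirected. We relax the product $(1-x_i)z_i$ to a variable $y_i$, with $y_v=0$ for $v\notin A$. For a candidate $s$, a set $T\subseteq A$ and an integer $k$, let $\mathrm{LP}(s,T,k)$ be the program
$$\begin{aligned}
\text{maximize}\quad&d_s(1-z_s)-d_r(1-z_r)\\
\text{subject to}\quad&\bigl(e_v+w(u,v)\bigr)z_v-w(u,v)y_v=\textstyle\sum_{j\ne u}w(v,j)(\alpha+cz_j)\quad(v\ne u),\\
&0\le y_i\le z_i\ \ (i\in A),\qquad y_i=z_i\ \ (i\in T),\qquad\textstyle\sum_{i\in A\setminus T}y_i\le k.
\end{aligned}$$

**Algorithm 1.** Let $t=\lceil\mu/(1-\mu)\rceil$.

1. Test whether each set of at most $t$ actions is an explanation.
2. For every candidate $s$, every $T$ of size $t$ and every $k\in\{1,\dots,|A|\}$, find an optimal vertex of $\mathrm{LP}(s,T,k)$. Test the sets $\{i:y_i=z_i\}$ and $\{i:y_i>0\}$.
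3. Return the smallest explanation found, or report that none exists.

For fixed $\alpha$, the running time is polynomial.

## 4 Correctness Proof

**Theorem 1.** *If an undirected instance has an explanation, Algorithm 1 returns one of size at most $\mathrm{OPT}/\mu$.*

*Proof.* The equations determine $z$ as an affine function of $y$, and $y\ge0$ implies $z\ge z^\emptyset>0$. Also, $y\le z$ implies $\max_v z_v\le\alpha+c\max_vz_v$, so $z\le1$. The feasible region is therefore a polytope in $\mathbb R^A$.

For $S\subseteq A$, impose $y_i=z_i$ on $S$ and $y_i=0$ outside $S$. The equations then become (2), so these conditions determine a unique point $y^S$. Its objective value is the score of $s$ minus the score of $r$ after $S$ is withdrawn.

Step 1 handles $\mathrm{OPT}\le t$. Otherwise, let $S^*$ be a minimum explanation, under which $s$ overtakes $r$. Take $T\subseteq S^*$ of size $t$ and $k=\mathrm{OPT}-t$. By (3), $y^{S^*}$ is feasible, so the optimal vertex $y$ has positive value.

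A vertex has $|A|$ linearly independent tight constraints. The budget supplies at most one. Each action supplies at most one, because $z_i>0$. Hence at most one action $i$ has $0<y_i<z_i$. Let $S=\{j:y_j=z_j\}$. If there is no such $i$, then $y=y^S$ and $S$ is an explanation.

Otherwise, the conditions on the other $|A|-1$ actions define a line containing $y$, $y^S$ and $y^{S\cup\{i\}}$. Write $y=(1-\tau)y^S+\tau y^{S\cup\{i\}}$. Then
$$0<y_i=\tau z_i^{S\cup\{i\}},\qquad 0<z_i-y_i=(1-\tau)z_i^S,$$
so $0<\tau<1$. The objective is affine, so $S$ or $S\cup\{i\}$ is an explanation. The algorithm tests both.

In either case, (3) gives $y_j\ge\mu$ for all $j\in S$. The explanation thus has size at most
$$t+\frac{\mathrm{OPT}-t}{\mu}+1\le\frac{\mathrm{OPT}}\mu,$$
since $t(1/\mu-1)\ge1$. ∎

## 5 Lower Bounds for Undirected Graphs

### 5.1 Setup

**Stars.** A *star* consists of a user $g\ne u$ and items adjacent only to $g$ and possibly to $u$. Each action $i$ in it has $w(u,i)=w(g,i)$. Suppose the kept actions carry a fraction $\xi$ of the weight at $g$.

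By (1), kept actions have $p_i=(1+cp_g)/2$, and the other items have $p_i=cp_g$. Thus
$$p_g=c\bigl[\xi(1+cp_g)/2+(1-\xi)cp_g\bigr].$$
It follows that a candidate $s$ in the star has score $w(g,s)F(\xi)$, where
$$F(\xi)=\frac{c^2\xi}{2(1-c^2)+c^2\xi}.$$
The function $F$ is increasing and strictly concave, with $F(0)=0$.

A star with one action and one candidate of equal weight realizes any positive rational score by scaling. An unweighted star realizes any rational score $\sigma\in(0,F(1))$, using as many items as the denominator of $F^{-1}(\sigma)$.

**Proposition 1.** *There is a constant $\gamma=\gamma(\alpha)>0$ such that, for every $m\ge2$, some weighted undirected bipartite instance with $m+2$ actions has the following property. PRINCE returns a single action, but $\gamma m<\mathrm{OPT}<\infty$.*

*Proof.* The first star contains $r$ with weight $1$, one heavy action of weight $1$, and $m$ light actions of weight $1/m$. By strict concavity, there is a rational $\xi_0<1/3$ with
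$$\tfrac12F(2/3)<F(\xi_0)<\tfrac34F(2/3).$$
A second star, with one action, gives a candidate $s$ the score $F(\xi_0)$.

One-way deletion removes only the source term in (1), so the actions of the first star satisfy $2p_i=x_i+cp_g$. The score of $r$ is then proportional to the kept weight. Deleting the heavy action lowers it from $F(2/3)$ to $F(2/3)/2$, so $s$ wins. No other single deletion makes $s$ win.

Under withdrawal, $s$ wins only if the kept weight in the first star is below $3\xi_0$. This requires more than $(1-3\xi_0)m$ light actions. Withdrawing all actions of the first star suffices. ∎

For $\alpha=0.15$ one can take $\gamma=0.3$, and $s$ has score $0.2330$. Deleting the heavy action in one direction leaves $r$ at $0.2323$, whereas withdrawing it leaves $r$ at $0.3026$.

**Thresholds.** Take an undirected graph without candidates, a set $L$ of its actions, and a rational $\theta>0$. Add a *hub* user, joined by unit edges to all of $L$ and to a new item $r$. Equation (1) at the hub and at $r$ shows that the score of $r$ is
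$$\kappa\sum_{i\in L}p_i,\qquad\text{where }\kappa=\frac{c^2}{|L|+1-c^2}.$$
Add also a star whose candidates have score $\kappa\theta$. Withdrawing actions of the star lowers these scores and affects nothing outside the star. So if $\sum_{i\in L}p_i^\emptyset>\theta$, then $r$ is the unique recommendation and
$$\mathrm{OPT}=\min\Bigl\{|S|:\sum_{i\in L}p_i^S<\theta\Bigr\},\tag{4}$$
where $S$ ranges over sets of actions outside the star.

### 5.2 Exact explanations

**Theorem 2.** *On unweighted undirected bipartite user–item graphs, deciding whether $\mathrm{OPT}\le k$ is NP-hard, and W[1]-hard with parameter $k$.*

*Proof.* Clique on regular graphs is NP-hard and W[1]-hard [7, Theorem 13.4]. Let $H$ be $\Delta$-regular on $n$ vertices, and assume $1\le k\le\Delta+1$ and $k<n$.

Make each vertex of $H$ an action, and each edge of $H$ a user adjacent to its two endpoints. Give each action $q$ private users of degree one. Attach the hub to $L=V(H)$. Eliminating the users from (1) gives
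$$Bp_i=x_i+(1-x_i)p_i+(Cp)_i\qquad(i\in L),\tag{5}$$
where
$$B=(1-c^2)q+(1-c^2/2)\Delta+2,\qquad C_{ij}=\kappa+\tfrac{c^2}2\mathbf 1[ij\in E(H)].$$
The matrix $C$ is symmetric, and all its rows have the same sum $\rho\le n$. Choose $q=O(n^3)$ so that $B\ge32n^3/c^2$.

From (5), $\max_ip_i\le1/(B-1-\rho)\le2/B$. Substituting this in (5) gives $0\le p_i-x_i/B\le4n/B^2$. Substituting once more, for $i\in S$, gives
$$0\le B^2p_i-(Cx)_i\le8n^2/B.$$
Summing (5) over $L$ therefore yields
$$(B-\rho)\sum_{i\in L}p_i=n-|S|+\frac{C(S)+\epsilon_S}{B^2},\qquad0\le\epsilon_S\le\frac{c^2}4,\tag{6}$$
where $C(S)=\sum_{i\in S,\,j\notin S}C_{ij}$.

Put $C^*=\frac{c^2}2k(\Delta-k+1)+\kappa k(n-k)$. If $|S|=k$, then $C(S)$ equals $C^*$ plus $c^2$ times the number of non-adjacent pairs in $S$. Choose
$$\theta=\frac{n-k+(C^*+c^2/2)/B^2}{B-\rho}.$$
Since $C^*+c^2/2<B^2$, equation (6) shows that every set of size below $k$ has $\sum_Lp_i>\theta$. A set of size $k$ has $\sum_Lp_i<\theta$ exactly when it is a clique. By (4), $\mathrm{OPT}\le k$ if and only if $H$ has a $k$-clique.

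Finally, $0<\kappa\theta\le2/B<F(1)$, and $\kappa\theta$ has polynomially bounded numerator and denominator. So the star can be unweighted and of polynomial size. ∎

### 5.3 A gap problem

Let $1/\eta$ be a positive integer. An instance of $\mathrm{Closure}(\eta)$ is a rational row-stochastic matrix $P$ on $X\times Y$, with positive integers $a\le|X|$ and $b\le|Y|$. Write $P(X',Y')=\sum_{x\in X',y\in Y'}P_{xy}$. The task is to distinguish two cases.

- **Yes:** $P(X',Y')\ge(1-\eta)a$ for some sets with $|X'|=a$ and $|Y'|=b$.
- **No:** $P(X',Y')\le\eta a$ whenever $|X'|\le a/\eta$ and $|Y'|\le b/\eta$.

We use three published results.

**Fact A** (Dinur [8]; see [12, Theorem 6]). There are constants $\varepsilon_0,d>0$ and a polynomial-time map from 3SAT formulas with $m$ clauses to 3SAT formulas $\varphi$ of size $O(m\operatorname{polylog}m)$, with each variable in at most $d$ clauses. Satisfiable inputs give satisfiable $\varphi$. For unsatisfiable inputs, every assignment falsifies at least an $\varepsilon_0$ fraction of the clauses of $\varphi$.

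**Fact B** (Manurangsi [12, Theorem 7]). Let $\varphi$ have $n$ variables. The vertices of $G_{\varphi,\ell}$ are all assignments to sets of $\ell$ variables. Two vertices are adjacent if they are consistent and their union falsifies no clause. There is a constant $\delta_0>0$ such that, in the unsatisfiable case of Fact A and for $n^{3/4}/\delta_0\le\ell\le n/2$, every subgraph on $\binom n\ell$ vertices has edge density at most $2^{-\delta_0\ell^4/n^3}$.

**Fact C** (Raghavendra, Steurer and Tulsiani [14, Proposition 5.8]). Assume the Small-Set Expansion Hypothesis. For all $\eta'>0$ and $M>1$ there is $\nu>0$ for which the following cases are NP-hard to distinguish, given a regular graph on $V$ with walk matrix $P$.

- Some set $Z$ of size $\nu|V|$ has $P(Z,Z)\ge(1-\eta')|Z|$.
- Every set $Z$ with $\nu/M<|Z|/|V|<M\nu$ has $P(Z,Z)\le\eta'|Z|$.

**Lemma 2.** *Under H1 or H2, $\mathrm{Closure}(\eta)$ has no polynomial-time algorithm, for any fixed $\eta$.*

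*Proof under H2.* Apply Fact C with $\eta'=\eta^2/2$ and $M=3/\eta$. Take $X=Y=V$ and $a=b=\nu|V|$. The Yes case is immediate. In the No case, enclose $X'\cup Y'$ in a set $Z$ with $a\le|Z|\le2a/\eta$. Then $P(X',Y')\le\eta'|Z|\le\eta a$.

*Proof under H1.* Take $\varphi$ from Fact A, with $n$ variables, where we may assume that $n$ is large. Put $\ell=\lceil n^{7/8}\rceil$ and $b=\binom n\ell$.

Among the $b^2$ ordered pairs $(J,J')$ of $\ell$-sets of variables, let $h$ be the most frequent value of $|J\cup J'|$. Put $a=\binom nh$, and let $D$ be the number of pairs whose union is a given $h$-set. Then
$$aD\ge b^2/(\ell+1).\tag{7}$$
Only $b$ pairs have $J=J'$, so $h>\ell$.

Let $Y$ be the vertex set of $G_{\varphi,\ell}$. Let $X$ consist of the assignments to $h$ variables that falsify no clause. The matrix $P$ restricts $x\in X$ to a uniformly random $\ell$-subset of its domain. If $|X|<a$, then $\varphi$ is unsatisfiable and we stop. The construction takes time $2^{O(\ell\log n)}\le2^{O(m^{0.9})}$.

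If $\varphi$ is satisfiable, the restrictions of one satisfying assignment give sets of sizes $a$ and $b$ with $P(X',Y')=a$.

Suppose $\varphi$ is unsatisfiable, and fix $Y'$ with $|Y'|\le b/\eta$. Put $\zeta=\eta^2/2$, and call $x$ *heavy* if $P(\{x\},Y')\ge\zeta$. In a set $X'$ of size at most $a/\eta$, the other rows contribute at most $\eta a/2$. It thus suffices to show that there are $o(a)$ heavy rows.

Fix a heavy $x$ with domain $U$. For a uniformly random $\ell$-set $J\subseteq U$, let
$$f(J)=\min\bigl\{|J\setminus J_0|:J_0\subseteq U,\ x|_{J_0}\in Y'\bigr\}.$$
Exchanging one element of $J$ changes $f$ by at most $1$. Reveal the elements of $J$ in random order. Any two choices of the next element can be coupled by transposing them, so that the final sets differ by at most one exchange. The Doob martingale of $f$ therefore has increments bounded by $1$, and $\operatorname{Var}f\le\ell$.

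Since $\Pr[f=0]\ge\zeta$, we get $\zeta(\mathbb Ef)^2\le\ell$. With $t=\lceil4\sqrt{\ell/\zeta}\rceil$, Markov's inequality gives $\Pr[f>t]\le1/4$.

Let $Y^+$ consist of the members of $Y$ that share at least $\ell-t$ variable–value pairs with some member of $Y'$. Then $|Y^+|\le(2n^2)^t\,b/\eta$. In a uniformly random pair $(J,J')$ with union $U$, each of $J$ and $J'$ is uniform by symmetry. So at least $D/2$ such pairs have both $x|_J$ and $x|_{J'}$ in $Y^+$. Each gives an ordered pair of adjacent vertices of $G_{\varphi,\ell}$, and this pair determines $x$.

By Fact B, any vertex set $Z$ contains at most $2^{-\delta_0\sqrt n}\max(|Z|,b)^2$ ordered adjacent pairs. For $|Z|\ge b$ this follows by averaging over $b$-subsets, and otherwise by enlarging $Z$. Applying it to $Y^+$ and using (7),
$$\frac{\#\{\text{heavy }x\}}a\le\frac{2(\ell+1)}{\eta^2}\,(2n^2)^{2t}\,2^{-\delta_0\sqrt n}=2^{O(n^{7/16}\log n)-\delta_0\sqrt n}=o(1).$$
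A polynomial-time algorithm for $\mathrm{Closure}(\eta)$ would therefore contradict H1. ∎

### 5.4 The approximation threshold

**Theorem 3.** *Assume H1 or H2, and fix $\varepsilon>0$. No polynomial-time algorithm approximates OPT within $1/\alpha-\varepsilon$ on weighted undirected graphs, or within $1/(\alpha(2-\alpha))-\varepsilon$ on weighted undirected bipartite user–item graphs. This holds even with only two candidates.*

In the construction, a kept action sends the walk back to $u$ almost surely. Withdrawing a "left" action has its full effect only if the "right" actions next to it are withdrawn as well.

*Proof.* Fix an integer $K\ge20/\alpha$ and put $\delta=1/K$. Take an instance of $\mathrm{Closure}(\delta^2)$, and let $N=Kab$.

**Construction.** The set $L$ of left actions has $Kb$ copies of each $x\in X$. The set $R$ of right actions has $a$ copies of each $y\in Y$. For copies $i$ of $x$ and $j$ of $y$, put $Q_{ij}=P_{xy}/a$, so that $Q$ is row-stochastic. Add the following edges.

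- In the general case, join $i\in L$ to $j\in R$ with weight $KQ_{ij}$.
- In the bipartite case, instead join $i$ to a new user $v_i$ with weight $K$, and join $v_i$ to $j$ with weight $K^2Q_{ij}$.
- Join each $j\in R$ to a private user with weight $K^3|L|$.
- Attach the hub to $L$.
- Join each $i\in L\cup R$ to $u$ with weight $K|L|e_i$.

Let $\Phi(S)=\sum_{i\in L}z_i^S$ and $Z_i=\sum_jQ_{ij}z_j^S$. Three estimates hold for every $S$.

(a) *A kept action has $z_i\le\delta/|L|$.* The right side of (2) is at most $e_i$.

(b) *A withdrawn right action has $z_j\ge1-\delta/\alpha$.* Its private user has value $cp_j$ and carries all but at most a $\delta$ fraction of its weight. So $p_j\le\delta+c^2p_j$.

(c) *A withdrawn left action has $|z_i-\mu-(1-\mu)Z_i|\le2\delta$.* In the general case, the hub carries less than a $\delta$ fraction of $e_i$, so (2) puts $z_i$ within $\delta$ of $\alpha+cZ_i$. In the bipartite case, the same reasoning puts $z_i$ within $\delta$ of $\alpha+cz_{v_i}$, and $z_{v_i}$ within $\delta$ of $\alpha+cZ_i$.

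Put $\Theta=(1-5\delta/\alpha)N$. Use the threshold $\theta=|L|-\Theta>0$ and a star with one candidate. By (a), $\Phi(\emptyset)\le\delta<\Theta$. So by (4), OPT is the least size of a set with $\Phi(S)>\Theta$. Such a set exists, since $\Phi(L\cup R)=|L|\ge N$.

**Yes case.** Withdraw all copies of $X'$ and $Y'$. These are $(1+\delta)N$ actions. By (b),
$$\sum_{i\in S\cap L}Z_i\ge(1-\delta/\alpha)(1-\delta^2)N\ge(1-2\delta/\alpha)N.$$
By (c), each of the $N$ withdrawn left actions has $z_i\ge Z_i-2\delta$. Hence $\Phi(S)\ge(1-4\delta/\alpha)N>\Theta$, and
$$\mathrm{OPT}\le(1+\delta)N.$$

**No case.** Let $|S|\le N/\mu$. Let $f_x$ and $g_y$ be the fractions of the copies of $x$ and $y$ that lie in $S$. Then
$$\sum_xf_x\le a/\mu\le K^2a,\qquad\sum_yg_y\le Kb/\mu\le K^2b.$$
Subject to $f,g\in[0,1]$ and these integer upper bounds, a bilinear form attains its maximum at 0/1 vectors. The No condition therefore gives
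$$Q(S\cap L,S\cap R)=Kb\sum_{x,y}f_xP_{xy}g_y\le\delta^2N.$$
By (a) and (c),
$$\Phi(S)\le\delta+\sum_{i\in S\cap L}(\mu+2\delta+Z_i)\le(\mu+3\delta)|S|+2\delta N.$$
So $\Phi(S)>\Theta$ forces $|S|\ge(1-7\delta/\alpha)N/(\mu+3\delta)$. Sets larger than $N/\mu$ satisfy this bound too. Hence
$$\mathrm{OPT}\ge\frac{1-7\delta/\alpha}{\mu+3\delta}\,N.$$

The ratio between the two cases tends to $1/\mu$ as $K$ grows. Lemma 2 completes the proof. ∎

At $\alpha=0.15$, the thresholds in Theorems 1 and 3 are about $6.67$ and $3.60$.

## 6 Lower Bound with Follows Edges

One-way edges can concentrate the walk on an item, so that $p_i>1$ and (3) fails. This allows a set of withdrawals to evaluate a Boolean formula.

**Theorem 4.** *Consider weighted graphs with undirected user–item edges and one-way user–user edges. For every $\varepsilon>0$, it is NP-hard to approximate OPT within $2^{\log^{1-\varepsilon}n}$ on such graphs with $n$ nodes, even with only two candidates.*

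*Proof.* Minimum Monotone Satisfying Assignment asks for the fewest true variables that satisfy a formula built from $\wedge$ and $\vee$. For every $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}t}$ on formulas of size $t$ [9]. We reduce from it, losing a factor of two.

**Realizing linear rules.** Take items $1,\dots,M$. Item $i$ has a *rule* $\sum_{j<i}\lambda_{ij}p_j$ with rational $0\le\lambda_{ij}\le2$. The last two items are the candidates $r$ and $s$, which occur in no rule. All other items are actions. Fix a rational $\Omega>0$, and put $D=2-3c^2/2$.

Let $\omega_i=(c^3/(8M))^i$ for actions, and $\omega_r=\omega_s=(c^3/(8M))^M$. Add the following edges.

- Join item $i$ to two new users $i^-$ and $i^+$ with weight $\omega_i$ each.
- If $i$ is an action, join it to $u$ with weight $\Omega D\omega_i$.
- Let $j^+$ follow $i^-$ with weight $2D\lambda_{ij}\omega_i/c^3$.
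- The follows edges leaving $j^+$ now weigh at most $\omega_j$. Let $j^+$ follow $u$ with the weight that brings their total to $\omega_j$.

Equation (1) gives
$$p_{i^+}=\frac c2p_i,\qquad p_{i^-}=cp_i+\frac Dc\sum_j\lambda_{ij}p_j,\qquad(\Omega Dx_i+2)p_i=\Omega Dx_i+c(p_{i^-}+p_{i^+}).$$
Therefore
$$(\Omega x_i+1)p_i=\Omega x_i+\sum_j\lambda_{ij}p_j.\tag{8}$$
The candidates have equal out-weight, so $s$ wins exactly when $p_s>p_r$.

Define *ideal values* by letting $\Omega\to\infty$. A kept action then has value $1$, and every other item takes the value of its rule.

**Encoding the formula.** Let the formula have $q$ variables and $t$ nodes, with binary gates and no constants. Put $K=t+1$.

A *chain* is a sequence of actions in which every rule after the first copies the preceding action. Its last action has ideal value $1$ unless the whole chain is withdrawn. We create:

- a chain of length $Kq$ with first rule $0$, ending in an action $o$;
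- for each variable, a chain of length $K$ with first rule $2p_o$, ending in an action named after the variable;
- a start action with rule $2p_o$.

Given a subformula and an input action, we build a network with an output action as follows.

- For a leaf $v$, add an action with rule $(p_{\rm in}+p_v)/3$.
- For $\psi_1\wedge\psi_2$, use the output of the network for $\psi_1$ as the input for $\psi_2$.
- For $\psi_1\vee\psi_2$, build both networks on the same input, and add an action whose rule averages their outputs.

Apply this to the whole formula, with the start action as input. Put $\tau=3^{-t}/2$ and $\Omega=5/\tau$. The rule of $s$ copies the final output, and the rule of $r$ is $(1+\tau)p_o$. The graph has polynomial size, and its weights have polynomially many bits.

**Error bound.** By induction, all actual and ideal values lie in $[0,2]$, and those on the chain of $o$ lie in $[0,1]$. By (8), a kept action is within $1/\Omega$ of its ideal value, and hence so is $o$. Every rule either is a multiple of $p_o$ with coefficient at most $2$, or has coefficients summing to at most $1$. So every item is within $2/\Omega$ of its ideal value, and the error in $p_s-p_r$ is less than $\tau$.

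**Soundness.** Suppose that $S$ does not contain the whole chain of $o$. Call a variable true if its whole chain lies in $S$. True variables then have ideal value $2$, and false ones have ideal value $1$.

If the ideal output of a network exceeds $1$, then its subformula is true and its ideal input exceeds $1$. For a leaf, this holds because $p_{\rm in}+p_v>3$ forces $p_v=2$ and $p_{\rm in}>1$. Both gates preserve the statement.

The ideal value of $r$ is $1+\tau$. So $r$ is strictly ahead unless the formula is true, and in particular when $S=\emptyset$. An explanation $S$ thus yields a satisfying assignment with at most $|S|/K$ true variables. If $S$ does contain the whole chain of $o$, the all-true assignment meets the same bound.

**Completeness.** Withdraw the start action and the chains of the true variables in an optimal assignment, whose number is $\mathrm{opt}\ge1$.

Suppose a subformula $\psi$ with $|\psi|$ nodes is true and has ideal input $1+e$, where $e>0$. Then suitable withdrawals inside its network give ideal output at least $1+3^{-|\psi|}e$. Indeed, a withdrawn leaf gives $1+e/3$, and a conjunction composes the two bounds. For a disjunction, use a true branch, keep all actions of the other branch, and withdraw the averaging action.

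The final ideal output is at least $1+2\tau$, so $s$ wins. Hence
$$\mathrm{OPT}\le K\cdot\mathrm{opt}+t+1\le2K\cdot\mathrm{opt}.$$
A $\rho$-approximate explanation therefore gives a $2\rho$-approximate assignment. Since $n$ is polynomial in $t$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

## 7 Related Work

The closest work is PRINCE [10]. Lemma 1 is an algebraic form of its decomposition of walks at their visits to the user. Later work carried action-based explanations to neural recommenders [15] and to why-not questions [5]. Artelt, Olsen and Tierney [4] collect and extend hardness results for counterfactual explanations of classifiers and regressors.

Csáji, Jungers and Blondel [6] maximize the PageRank of one node by linear programming, when directed edges can be chosen independently and without a budget. Budgeted problems are NP-hard for link building [13] and for opinion susceptibility [1]. Both reductions start from regular graphs, as Theorem 2 does. These works do not give an approximation threshold for changing the order of two scores.

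Our rounding step adapts the classical fact that a Markov decision process with one side constraint needs randomization in only one state [3]. The threshold resembles the condition-number barrier for sparse least squares, where Lin, Mirrokni and Woodruff [11] use small-set expansion to exclude sublinear powers of the condition number.

The H1 part of Lemma 2 rests on Manurangsi's density theorem [12]. The passage from $Y'$ to $Y^+$ is the blowing-up method of Ahlswede, Gács and Körner [2].

## 8 Conclusions and Future Work

The exactness of PRINCE depends on keeping the edges that point back to the user. Once they are removed, minimum explanations are NP-hard to find. Under H1 or H2, the best ratio on weighted undirected graphs is exactly $1/\alpha$, the expected time between teleportations. With weighted follows edges, no constant ratio is possible unless P = NP.

Several questions remain. Theorem 3 uses weights and assumes more than P ≠ NP, and we do not determine the best ratio for unweighted graphs. Theorem 4 uses exponentially small weights and score gaps. Theorem 1 does not cover RecWalk with general similarity matrices.
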